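\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\DIS}{\operatorname{DIS}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\Mis}{\operatorname{Mis}_T}
\newcommand{\Abs}{\operatorname{Abs}_T}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Learning Noisy Thresholds under Clean-Label Attacks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Heinzler's thesis \cite{Hei25} concerns a learner for thresholds that faces both random label noise and unlimited clean-label injections. For a fixed noise rate, it bounds the expected misclassification error by $1$ and the expected abstention error by $\mathcal O(\log^2T)$. We give a short proof for the same algorithm, with the same parameters and constants. Gambler's ruin shows that the target survives. Each update shrinks the disagreement region with probability at least $1/2$, and abstentions are charged to the samples that the learner stores. The argument also closes gaps in the original proof. Like that proof, it takes the noise to be independent of the samples. We show that the algorithm needs this assumption, and that an update by majority vote does not.
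\end{abstract}

\section{Introduction}

\subsection{Introduction}

How often must a learner answer `I don't know' if any sample may have been planted and any label may be wrong? Goel, Hanneke, Moran and Shetty \cite{GHMS23} studied this question for correct labels. Heinzler \cite{Hei25} added noise and proposed a learner for thresholds. It abstains on its region of disagreement, stores $M$ samples from the middle third of that region, and then discards the hypotheses that fit these samples badly.

The original analysis asks how long each batch takes to collect. Since the adversary influences this time, it compares the run to a second one without injections. It then replaces the waiting times by high-probability bounds and solves for the number of updates. Two further Hoeffding estimates describe the effect of an update.

We ask instead how many abstentions a batch costs. An i.i.d.\ sample is at most three times as likely to cause an abstention as to be stored. So a batch costs at most $3M$ in expectation, whatever the adversary does. A constant chance of progress per batch is then enough, and the second run, the waiting times and all Hoeffding estimates can be dropped.

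\subsection{Overview}

Section~\ref{sec:lit} fixes the model and reviews earlier work. Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:beyond}, on which that proof does not depend, treats adversaries who react to the noise.

\section{Literature for the Noisy Setting}\label{sec:lit}

\subsection{Setting}

Let $\F=\{\one_{\{\cdot\le\theta\}}:\theta\in[0,1]\}$. The learner knows a distribution $\D$ on $[0,1]$, a horizon $T$ and a noise rate $0\le\eta<1/2$, but not the target $f^*\in\F$. In round $t$ the adversary either injects a point $\hat x_t$ or leaves the round \emph{clean}. In a clean round, $\hat x_t$ is a fresh draw from $\D$, unseen by the adversary when it decides. The learner is not told which case occurred. It outputs $\hat y_t\in\{0,1,\perp\}$, where $\perp$ is an abstention. It then receives $y_t$, which is $f^*(\hat x_t)$ flipped with probability $\eta$.

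As in the proofs of \cite{Hei25}, which condition on the samples, the flips are independent of each other and of the whole sequence of samples and injection decisions. Thus the adversary may use $\D$, $f^*$, all earlier samples and private randomness, but not the outcomes of the flips.

\paragraph{Objective.} The misclassification and abstention errors are
\[
\Mis=\sum_{t=1}^T\big(\one_{\{\hat y_t=1-y_t\}}-\one_{\{f^*(\hat x_t)=1-y_t\}}\big),\qquad
\Abs=\sum_{t=1}^T\one_{\{t\text{ is clean and }\hat y_t=\perp\}}.
\]

\paragraph{Notation.} For $V\subseteq\F$, the disagreement region $\DIS(V)$ is the interval of points on which two members of $V$ differ. The fraction of a labeled batch $S$ that $h$ misclassifies is $\er_S(h)$, with repeated points counted separately. Logarithms without a base are natural.

\subsection{Related Work}

\paragraph{On Clean-Label Injections.} For correct labels, the results of \cite{GHMS23} were extended by Edelman and Goel \cite{EG26} and by Yu and Blanchard \cite{YB26}. Tight trade-offs between the two errors appear in \cite{BEGNY26}. Montasser \cite{Mon26} treats agnostic labels with a different algorithm, whose abstentions are bounded through uniform convergence. The only earlier proof of Theorem~\ref{thm:main} that we know is in \cite{Hei25}. We keep its division into survival of the target and shrinking of the region, its observation that an outer third gets removed, and its deduction of the misclassification bound from survival.

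\paragraph{On Learning with Noise.} Disagreement-based learning goes back to Cohn, Atlas and Ladner \cite{CAL94}. Elimination in batches under noise appears in \cite{BBL06} and, for streams, in \cite{HSZ19}. Reading the empirical error of a threshold as a two-sided random walk is a standard device from change-point estimation \cite{Hin70}. The majority vote in Section~\ref{sec:beyond} is the usual way to protect binary search against noise; see \cite{KK07} for that problem.

\section{Disagreement-Based Learning of Thresholds}\label{sec:main}

We first recall the learner of \cite[Section 3.2.1]{Hei25}.

\begin{algo}\label{alg}
Set $\F_0=\F$. Until the $T$ rounds are over, run the following phases $i=0,1,\dots$
\begin{enumerate}
\item Let $\rho_i=\D(\DIS(\F_i))$. Choose $c^-\le c^+$ cutting $\DIS(\F_i)$ into thirds of equal mass.
\item In each round, abstain if $\hat x_t\in\DIS(\F_i)$, and otherwise predict the label on which $\F_i$ agrees. If $\hat x_t\in[c^-,c^+]$, store $(\hat x_t,y_t)$ in this phase's batch $S$.
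\item When $|S|=M$, end the phase with the update
\[
\F_{i+1}=\Big\{h\in\F_i:\ \er_S(h)-\min_{f\in\F_i}\er_S(f)\le\Delta\Big\}.
\]
\end{enumerate}
\end{algo}

All that we use about the cut points is
\begin{equation}\label{eq:cuts}
\D([c^-,c^+])\ge\tfrac13\rho_i,\qquad
\D(\DIS(\F_i)\cap(c^-,1])\le\tfrac23\rho_i,\qquad
\D(\DIS(\F_i)\cap[0,c^+))\le\tfrac23\rho_i.
\end{equation}
If atoms prevent exact thirds, the $1/3$- and $2/3$-quantiles of $\D$ conditioned on $\DIS(\F_i)$ still satisfy \eqref{eq:cuts}. So $\D$ may be arbitrary.

\begin{theorem}[\cite{Hei25}]\label{thm:main}
Let $\Delta=\frac{1-2\eta}{2}$, and let $M\ge\frac{16\log T}{(1-2\eta)^2}$ be a positive integer, taken odd if $\eta=0$. Then Algorithm~\ref{alg} satisfies
\[
\E(\Mis)\le1,\qquad \E(\Abs)\le 6M\cdot\frac{\log(T/(12M)+3/2)}{\log(3/2)}+1.
\]
\end{theorem}

The thesis sets $M=16\log T/(1-2\eta)^2$ and leaves the rounding implicit. For $\eta=0$ this value is never a positive integer, and Remark~\ref{rem:tight} explains why it must be rounded to an odd one.

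The proof uses two classical facts.

\begin{lemma}[Gambler's ruin, {\cite[Chapter XIV]{Fel68}}]\label{lem:ruin}
Consider a walk from $0$ with independent steps, equal to $+1$ with probability $\eta<1/2$ and to $-1$ otherwise. It ever reaches a given integer $\ell\ge1$ with probability $(\eta/(1-\eta))^\ell$.
\end{lemma}

\begin{lemma}[Simmons' inequality, \cite{Sim95,JS68}; see {\cite[Theorem 1]{DZ18}}]\label{lem:simmons}
If $n$ is an integer with $1\le n<M/2$ and $N\sim\operatorname{Bin}(M,n/M)$, then $P(N>n)+\frac12P(N=n)\le\frac12$.
\end{lemma}

If $T\le M$, every prediction is made with $\F_0$. Then $\Mis\le0$ and $\Abs\le M$, and the theorem holds. So assume $T>M$, which forces $T\ge12$. Write $L=\Delta M$ for the number of excess mistakes that an update tolerates. Then
\begin{equation}\label{eq:L}
(1-2\eta)L\ge8\log T,\qquad 16\le L\le M/2,\qquad M/2-L=\eta M.
\end{equation}

Call phase $i$ \emph{sound} if $f^*\in\F_i$. In the next two lemmas we fix a sound phase. We condition on the history before it and on all samples and injection decisions, including future ones. This determines whether the batch is completed and which points it contains, while their flips remain independent with rate $\eta$. We assume that the batch is completed, since otherwise there is no update.

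\begin{lemma}\label{lem:survive}
The update removes $f^*$ with probability at most $1/T^2$.
\end{lemma}

\begin{proof}
List the batch points with $f^*=1$ in decreasing order, and those with $f^*=0$ in increasing order. Along each list, step up at a flipped label and down at a correct one. Any threshold $h$ differs from $f^*$ exactly on an initial segment of one list. The height of the walk after that segment is $M(\er_S(f^*)-\er_S(h))$. So $f^*$ is removed only if one of the two walks exceeds $L$. By Lemma~\ref{lem:ruin} and \eqref{eq:L}, this has probability at most
\[
2(2\eta)^L\le2e^{-(1-2\eta)L}\le2T^{-8}\le T^{-2}.\qedhere
\]
\end{proof}

The idea of the next lemma is that one of the two constant labelings makes at least $M/2=\eta M+L$ mistakes on the batch. So an outer third disappears whenever there are fewer flips than expected, which happens about half of the time. The calculation only deals with rounding.

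\begin{lemma}\label{lem:shrink}
With probability at least $1/2$, the update gives $\rho_{i+1}\le\frac23\rho_i$.
\end{lemma}

\begin{proof}
Let the batch contain $k$ points with $f^*=1$ and $m=M-k$ points with $f^*=0$. Let $X$ and $Y$ count the flips in these two groups. A hypothesis with $h(c^-)=0$ vanishes on the batch, so it makes $k-2X$ more mistakes than $f^*$. If $k-2X>L$, all such hypotheses are removed, the others agree on $[0,c^-]$, and \eqref{eq:cuts} gives $\rho_{i+1}\le\frac23\rho_i$. The same holds at $c^+$ if $m-2Y>L$. It therefore suffices to show
\[
q:=P(X\ge a,\ Y\ge b)\le\tfrac12,\qquad\text{where } a=\Big\lceil\frac{k-L}2\Big\rceil,\quad b=\Big\lceil\frac{m-L}2\Big\rceil.
\]
By symmetry let $k\ge m$, so $a\ge b$. By \eqref{eq:L}, the integer $n=a+b$ satisfies $\eta M\le n<\eta M+2<M/2$. It is positive even for $\eta=0$, because then $L=M/2$ is not an integer. Hence $a\ge1$. With $a$ and $b$ held fixed, $q$ increases with the flip probability, so we may raise that probability to $n/M$.

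If $a=1$, then $n=b+1\in\{1,2\}$ and $k\le M/2+2\le0.6(M-2)$. Therefore
\[
P(Y\ge1)\le P(X\ge1)=1-(1-n/M)^k\le1-e^{-nk/(M-n)}\le1-e^{-0.6n},
\]
and $q\le(1-e^{-0.6n})^n<0.49$.

Now let $a\ge2$, and put $p_j=P(X=a+j,\,Y=b-j)$. We have $q\le P(X+Y>n)+p_0$. By Lemma~\ref{lem:simmons} it is enough to prove $p_0\le p_{-1}+p_1$, since this gives $p_0\le\frac12P(X+Y=n)$. We may assume $p_0>0$, so that $b\ge0$ and
\[
\frac{p_{-1}}{p_0}=\frac{a\,(m-b)}{(b+1)(k-a+1)},\qquad
\frac{p_1}{p_0}=\frac{b\,(k-a)}{(a+1)(m-b+1)}.
\]
Both $k-a$ and $m-b$ exceed $L-2\ge14$. For $b=0$ the first ratio is at least $1$, as $k-a+1\le L+a+1\le a(L-2)\le am$. For $b\ge1$ the product of the ratios is at least $\frac23\cdot\frac12\cdot(\frac{15}{16})^2>\frac14$, so their sum is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $T$ updates. By Lemma~\ref{lem:survive}, the probability that $f^*$ is ever removed is at most $1/T$. So the expected number of rounds outside sound phases is at most $1$.

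\emph{Misclassification error:} In a sound phase $\hat y_t\in\{f^*(\hat x_t),\perp\}$, and the round contributes at most $0$. Any other round contributes at most $1$. Hence $\E(\Mis)\le1$.

\emph{Abstention error:} Phases with $\rho_i=0$ almost surely cost nothing. Give every other sound phase the \emph{level} $j\ge0$ for which $(2/3)^{j+1}<\rho_i\le(2/3)^j$. The version spaces are nested, so the phases of level $j$ are consecutive. By Lemma~\ref{lem:shrink}, each is followed by another of the same level with conditional probability at most $1/2$. In expectation there are thus at most two of them, and they store at most $2M$ samples.

Let $T_j$ be the expected number of clean rounds at level $j$, and $A_j$ the expected number of abstentions in these rounds. Given the past, a clean round of phase $i$ causes an abstention with probability $\rho_i$, and its sample is stored with probability at least $\rho_i/3$. Summing over the rounds gives
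\[
A_j\le3\cdot2M\qquad\text{and}\qquad A_j\le(2/3)^j\,T_j.
\]
Put $u_j=A_j/(6M)\in[0,1]$. By convexity, $(3/2)^u-1\le u/2$ on $[0,1]$. Telescoping, we obtain
\begin{equation}\label{eq:telescope}
(\tfrac32)^{\sum_ju_j}-1
=\sum_{j\ge0}(\tfrac32)^{u_0+\dots+u_{j-1}}\big((\tfrac32)^{u_j}-1\big)
\le\sum_{j\ge0}(\tfrac32)^j\,\frac{u_j}2
\le\sum_{j\ge0}\frac{T_j}{12M}\le\frac T{12M}.
\end{equation}
Adding the rounds outside sound phases yields
\[
\E(\Abs)\le6M\sum_ju_j+1\le6M\log_{3/2}\Big(\frac T{12M}+1\Big)+1,
\]
which implies the stated bound.
\end{proof}

\begin{remark}\label{rem:tight}
The original proof claims the conclusion of Lemma~\ref{lem:shrink} with probability $1-1/T^2$, which is too strong. Take $\D$ uniform, target threshold $1/2$ and $M$ even, and inject $M/2$ copies each of $0.4$ and $0.6$. Then $k-2X$ and $m-2Y$ both have mean exactly $L$. For fixed $\eta>0$, the central limit theorem shows that nothing is removed with probability tending to $1/4$ as $T\to\infty$. The original proof also applies Hoeffding's inequality to the empirical minimizer as if it were a fixed hypothesis. Lemma~\ref{lem:survive} avoids this by treating all thresholds at once.

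For $\eta=0$, an evenly split batch never removes anything. If $M$ is even, the adversary can let clean samples pass until $M/2$ stored points lie on one side of $1/2$, and inject the rest on the other side. Doing so in every phase forces $\E(\Abs)\ge T/2$. This is why $M$ is odd when $\eta=0$.
\end{remark}

\section{Beyond Independent Noise}\label{sec:beyond}

Theorem~\ref{thm:main} becomes false if the adversary may react to the noisy labels. Take $\D$ uniform, target threshold $1/6$ and a fixed $\eta\in(1/4,1/2)$, so that $\eta>\Delta$. For $M$ rounds the adversary bisects $[1/3,2/3]$, as in the classical online lower bound \cite{Lit88}. It injects the midpoint, and continues in the right half after label $1$ and in the left half after label $0$. Some threshold fits this batch perfectly. For every threshold below $1/3$, the empirical error is the fraction of flips, which exceeds $\Delta$ with probability $1-o(1)$. In that event all remaining hypotheses mislabel the point $1/4$. Injecting it from then on gives $\E(\Mis)\ge(1-2\eta)T-o(T)$.

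A simpler update withstands such adversaries.

\begin{algo}\label{alg:maj}
Run Algorithm~\ref{alg} with the quantiles as cut points and with the following update. If at least half of the stored labels are $1$, keep the $h\in\F_i$ with $h(c^-)=1$. Otherwise keep those with $h(c^+)=0$. Stop updating once $\rho_i=0$.
\end{algo}

The quantiles lie in $\DIS(\F_i)$, so the version space never becomes empty.

\begin{theorem}\label{thm:maj}
Let the adversary see the entire past. Suppose that, given the past and $\hat x_t$, the label is flipped with probability at most $\eta<1/2$. For any positive integer $M\ge16\log T/(1-2\eta)^2$, Algorithm~\ref{alg:maj} satisfies
\[
\E(\Mis)\le1,\qquad\E(\Abs)\le3M\log_{3/2}\Big(\frac T{6M}+1\Big).
\]
\end{theorem}

\begin{proof}
\emph{Misclassification error:} The update removes $f^*$ only if $f^*$ is constant on the batch and at least $M/2$ stored labels are flipped. A point is selected for storage before its label is drawn. So in order of arrival, each flip has conditional probability at most $\eta$, where we count points that never arrive as unflipped. By the Azuma--Hoeffding inequality, such a sum of $M$ indicators reaches $(\eta+\varepsilon)M$ with probability at most $e^{-2\varepsilon^2M}$. For $\varepsilon=1/2-\eta$ this is at most $T^{-8}$. Hence $\E(\Mis)\le T\cdot T\cdot T^{-8}\le1$.

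\emph{Abstention error:} Assign levels to all phases with $\rho_i>0$, sound or not. By \eqref{eq:cuts}, every update gives $\rho_{i+1}\le\frac23\rho_i$. So each level has at most one phase, and $A_j\le3M$. Now repeat \eqref{eq:telescope} with $u_j=A_j/(3M)$.
\end{proof}

Since $1+2x\le(1+x)^2$, this abstention bound is at most that of Theorem~\ref{thm:main}.

\section{Conclusion}

\subsection{Next Steps}

The order of the line enters only through the two lemmas about a single update. The count of abstentions needs just a storage region that carries a constant share of the disagreement mass, and a constant chance that a batch shrinks this mass by a constant factor. It would be interesting to know which other classes admit such regions.

\subsection{Conclusion}

The guarantees of \cite{Hei25} follow from three facts: the target survives unless a random walk climbs against its drift, each level takes at most two batches on average, and each batch costs at most $3M$ abstentions on average. With a majority vote as the update, the same count covers Massart noise and fully adaptive adversaries.

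\end{document}
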